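# Stable Ranking Is Optimal Stopping: The Limits of Users' Welfare with Strategic Publishers

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking function is stable if all better response dynamics of strategic publishers converge. We determine how much relevance such a function can deliver. When the $n$ documents have independent and identically distributed relevance, the best expected users' welfare over all stable ranking functions equals the value of the optimal stopping problem with $n$ draws. The equality is exact for every $n$ and every distribution, and a cascade of thresholds attains it. Stability therefore retains a fraction $0.745\ldots$ of the welfare of the Probability Ranking Principle (PRP), and this constant is tight. We also show that every monotone stable ranking function is a sequential selection procedure, which gives the optimum for non-identical distributions. Under monotonicity or almost everywhere continuity, the stopping value is also the best equilibrium welfare that can be guaranteed without knowing the publishers' modification costs.

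## 1 Introduction

Publishers edit their documents in response to rankings, so a search engine that chooses a ranking function also chooses a game. Madmon et al. [13] model this game in an embedding space, where each publisher trades exposure against distance from her initial document. They ask for ranking functions under which every better response dynamics converges. The **probability ranking principle (PRP)** [18] fails this test, and so does softmax ranking in an example. Their linear ranking function passes it, but its slope is at most $1/n$, so it barely favors relevant documents when there are many publishers.

This leaves the designer's main question open: among all stable ranking functions, which is best for users, and how far is it from the PRP? The class is defined by a condition on infinitely many games, and its members may be discontinuous, non-monotone or sensitive to identities.

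In this work, we answer the question exactly. A **cascade ranking function** examines the publishers in a fixed order and ranks first the earliest one who meets her threshold. It is stable because nobody's exposure depends on those who come after her. A cascade never compares two documents, whereas a general stable function sees all documents at once. Our main result is that this extra freedom is worth nothing. With identically distributed relevance, **no stable ranking function outperforms the best cascade** (Theorem 3). The worst-case ratio between the best stable function and the PRP is consequently the prophet inequality constant $\Gamma\approx0.745$ (Corollary 2). The linear ranking function guarantees at most $2/n$.

The proof starts from a description of all stable ranking functions as nested weighted potential games (Theorem 2). This description also proves the conjecture of [13] that softmax ranking is unstable at every temperature (Corollary 1). The main step is an exchange argument showing that each additional publisher in a weighted potential game is worth at most one additional draw in a stopping problem (Lemma 4).

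For monotone ranking functions, we show that the correspondence holds profile by profile, and we obtain the optimum for arbitrary independent distributions (Theorem 4). Finally, we pass from given documents to documents chosen in equilibrium (Theorem 5).

**Paper organization.** §2 discusses earlier work, and §3 recalls the facts we need about dynamics and stopping. §4 presents the model. §5 introduces cascades and describes the stable ranking functions. §6 proves the welfare results, and §7 lists open problems. The Appendix proves the auxiliary lemmas.

## 2 Related Work

Ben Basat et al. [2] showed that the PRP can be suboptimal when publishers are strategic. Ben-Porat and Tennenholtz [3] introduced the Shapley mediator, which draws a random threshold and shows a random item that meets it, or shows nothing. They proved it stable, and unique under fairness and efficiency axioms. Yao et al. [19] generalized it to reward mechanisms that induce potential games. Our designer has no payments and always shows a document.

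Closest to our work is [13], whose model and stability criterion we adopt. Later papers study no-regret dynamics under proportional ranking [14], diversified rankings [17] and generative search [6]. They establish stability for particular families, and [6, 14] compare welfare by simulation. We know of no earlier result that optimizes welfare over all stable ranking functions.

Our structural result has precedents in cost sharing. Chen et al. [4] and Gopalakrishnan et al. [7] showed that guaranteeing pure equilibria forces generalized weighted Shapley values, which combine priority classes with weights. Our hypothesis is different, and our later classes and weights may depend on the earlier publishers' documents. We use the closed-path test for potentials of Monderer and Shapley [15], and the potential and random-order descriptions of weighted Shapley values [8, 11].

The stopping results we quote are due to [5, 9, 10, 12]. Our contribution is the reduction of stable ranking to stopping.

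## 3 Preliminaries

In a game with utilities $u_i$, an **$\varepsilon$-better response** is a unilateral deviation that raises the deviator's utility by more than $\varepsilon$. A profile that admits none is an **$\varepsilon$-pure Nash equilibrium ($\varepsilon$-PNE)**, and a $0$-PNE is a PNE. An **$\varepsilon$-better response dynamics** starts at any profile and performs such deviations one at a time while any exist. It **converges** if it reaches an $\varepsilon$-PNE.

Let $q_i\sim\mu_i$, for $i\in N=\{1,\dots,n\}$, be independent and non-negative. In the **stopping problem**, the variables are inspected one at a time in an adaptively chosen order, and one may be accepted at the moment it is inspected. By backward induction, the optimal expected value is $W(N)$, where

$$W(\emptyset)=0,\qquad W(T)=\max_{i\in T}\ \mathbb E\max\{q_i,\ W(T\setminus\{i\})\}.\tag{1}$$

The maximizers in (1) define a fixed optimal order [9]. When all $\mu_i$ equal $\mu$, we have $W(T)=V_{|T|}$, where

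$$V_0=0,\qquad V_{s+1}=\mathbb E_{q\sim\mu}\max\{q,V_s\}.$$

**Theorem 1** (Hill and Kertz [10], Kertz [12], Correa et al. [5]). *Let $\Gamma\approx0.745$ solve $\int_0^1\frac{dy}{y(1-\ln y)+1/\Gamma-1}=1$. For every $n$ and every $\mu$ on $\mathbb R_+$ with finite mean, $V_n\ge\Gamma\cdot\mathbb E\max_i q_i$. No larger constant has this property.*

## 4 The Model

We use the publishers' game of [13]. There are $n\ge2$ publishers, an information need $x^*\in[0,1]^k$, a cost factor $\lambda>0$, and a continuous semi-metric $d\le1$ on $[0,1]^k$. Publisher $i$ has an initial document $x_0^i$ and publishes a document $x_i\in[0,1]^k$, whose **relevance** is $q_i=1-d(x_i,x^*)$.

A **ranking function** is a Borel map $r:[0,1]^n\to\Delta^n$, where the exposure $r_i(q)$ is the probability that $i$ is ranked first. The utilities and the **users' welfare** are

$$u_i(x)=r_i(q)-\lambda\,d(x_i,x_0^i),\qquad \mathcal V_r(q)=\sum_{i\in N}q_i\,r_i(q).$$

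Like the three families studied in [13], our ranking functions see a document only through its relevance. Unlike [13], we do not require them to be **oblivious**, that is, symmetric in the publishers. Our upper bounds cover oblivious functions as a special case.

**Definition 1.** A ranking function $r$ is **stable** if, in every publishers' game that uses $r$ and for every $\varepsilon>0$, every $\varepsilon$-better response dynamics converges. It is **monotone** if $r_j$ is non-increasing in $q_i$ whenever $j\ne i$.

The PRP, softmax and linear ranking functions are all monotone.

**Example 1** (Running example). Let the $q_i$ be independent and uniform on $(0,1)$. The PRP has expected welfare $\mathbb E\max_iq_i=n/(n+1)$. The steepest linear ranking function is

$$r_i(q)=\frac1n+\frac1n\Big(q_i-\frac1{n-1}\sum_{j\ne i}q_j\Big).$$

Under any common distribution, its expected welfare is $\mathbb Eq_1+\operatorname{Var}q_1$. Here this equals $7/12$, however many publishers there are.

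## 5 Ranking Functions and Learning Dynamics

### 5.1 The Cascade Ranking Functions

**Definition 2.** Given an order $i_1,\dots,i_n$ and thresholds $\theta_1,\dots,\theta_n$ with $\theta_n=0$, the **cascade** gives all exposure to $i_l$ for the least $l$ with $q_{i_l}\ge\theta_l$. The **optimal cascade** for $\mu_1,\dots,\mu_n$ uses an optimal order from (1) and the thresholds $\theta_l=W(\{i_{l+1},\dots,i_n\})$.

**Observation 1.** *Every cascade is monotone and stable. If the $q_i\sim\mu_i$ are independent, the optimal cascade has expected users' welfare $W(N)$.*

*Proof.* Raising $q_i$ can only transfer exposure from a later publisher to $i$, which gives monotonicity. The utility of $i_1$ is bounded and depends only on her own document, so she makes finitely many $\varepsilon$-better responses. After her last one, the same holds for $i_2$, and so on. The welfare claim follows from (1). ∎

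### 5.2 The Stable Ranking Functions

For a set $Q\subseteq[0,1]$ and a set of publishers $S$, a **rule on $S$** is a tuple $f=(f_i)_{i\in S}$ of functions $Q^S\to\mathbb R_+$.

**Definition 3.** The rule on $\emptyset$ is **layered**. A rule $f$ on $S\ne\emptyset$ is layered if there are a non-empty *leading block* $B\subseteq S$, positive weights $(\alpha_i)_{i\in B}$ summing to $1$, and a function $\phi:Q^B\to\mathbb R$ such that:

1. for every $i\in B$, the difference $f_i(q)-\alpha_i\phi(q_B)$ does not depend on $q_i$;
2. for every $q_B$, the rule $(f_i(q_B,\cdot))_{i\in S\setminus B}$ is layered.

The rule is **weighted** if it is empty or one can take $B=S$.

A weighted rule is a weighted potential game, and a cascade is layered with singleton blocks. Being layered is preserved by shrinking $Q$, and by subtracting from $f_i$ a function that does not depend on $q_i$.

**Theorem 2.** *Every stable ranking function is layered on $(0,1)^n$. Conversely, every ranking function that is layered on $[0,1]^n$ is stable.*

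*Proof.* A *closed walk* is a non-empty sequence of steps in $Q^S$ that returns to its starting profile, where each step is made by one publisher and changes only her coordinate. The *gain* of $i$ is the sum of the changes in $f_i$ over her own steps. Call $f$ *acyclic* if no closed walk gives a positive gain to every publisher who moves. We use two lemmas, proved in the Appendix.

**Lemma 1.** *A stable ranking function is acyclic on $(0,1)^n$.*

**Lemma 2.** *An acyclic rule on $S\ne\emptyset$ admits $B$, $\alpha$ and $\phi$ satisfying condition 1 of Definition 3.*

Fixing $q_B$ preserves acyclicity, so the first claim follows by induction on $|S|$.

For the converse, note that $\phi$ is bounded, since changing $q_i$ changes it by at most $1/\alpha_i$. The bounded function

$$\phi(q_B)-\sum_{i\in B}\frac{\lambda}{\alpha_i}d(x_i,x_0^i)$$

increases by more than $\varepsilon$ at every $\varepsilon$-better response of a member of $B$. Other publishers do not affect it. Hence the members of $B$ move finitely often. Afterwards $q_B$ is fixed, and we apply the same argument to the remaining publishers. ∎

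A ranking function is *proportional* if $r_i=g(q_i)/\sum_jg(q_j)$ for a continuous $g>0$. Softmax is the case $g(q)=e^{\beta q}$.

**Corollary 1.** *No proportional ranking function with non-constant $g$ is stable. In particular, softmax ranking is unstable for every $\beta>0$ and $n\ge2$.*

*Proof.* Suppose otherwise, and take $i$ in the leading block and $j\ne i$. Fix the other relevances, and let $K$ be the sum of their $g$-values. On every rectangle in $(q_i,q_j)$, the mixed difference of $r_i$ is $\rho$ times that of $r_j$. Here $\rho=\alpha_i/\alpha_j$ if $j\in B$, and $\rho=0$ otherwise.

The variables $a=g(q_i)$ and $b=g(q_j)$ range over an interval. Shrinking the rectangles and computing the mixed derivatives gives $a-b-K=\rho\,(b-a-K)$ for all $a,b$ in its interior. This is impossible since $\rho\ge0$. ∎

## 6 Welfare Results

We first evaluate ranking functions on a given random corpus, and then let the publishers modify it in §6.3. All distributions are on $(0,1)$. The following lemma, proved in the Appendix, allows us to take $Q$ finite.

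**Lemma 3.** *If a ranking function satisfies $\mathbb E\mathcal V_r\le W(N)$ for all independent, finitely supported relevance distributions, then it does so for all independent distributions. The same holds within the class of identical distributions.*

### 6.1 Identically Distributed Relevance

**Theorem 3.** *Let $q_1,\dots,q_n$ be independent with common distribution $\mu$. Then*

$$\max_{r\ \mathrm{stable}}\ \mathbb E\,\mathcal V_r(q)=V_n,$$

*and the optimal cascade attains the maximum.*

Let $\mu$ have finite support $Q$, and write

$$w_s(q)=(q-V_s)_+,\qquad m_s=\mathbb Ew_s=V_{s+1}-V_s.$$

Then $(w_s-m_s)_+=w_{s+1}$.

Our induction must account for exposure that a publisher receives regardless of her own document. Such exposure is worth only the mean relevance, but its amount may depend on the other documents. To track it, call $\ell:Q^B\to\mathbb R_+$ **$\kappa$-covered**, for $\kappa\ge0$, if there are functions $g_i\ge0$, with $g_i$ not depending on $q_i$, such that

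$$g_i\le\ell\quad\text{for all }i\in B,\qquad\qquad \ell\le\kappa+\sum_{i\in B}g_i .$$

**Lemma 4.** *Let $f$ be a weighted rule on $B$, with $|B|=b$. Let $\ell$ be $\kappa$-covered, and suppose $\sum_{i}f_i+\ell\le c$ everywhere. Then for every $s\ge0$,*

$$\mathbb E\Big[\sum_{i\in B}w_s(q_i)f_i+m_s\ell\Big]\le c\,(V_{s+b}-V_s)+\kappa\,m_{s+b}.\tag{2}$$

*Proof.* We use induction on $b$. For $b=0$, the claim is $m_s\ell\le m_s\kappa$.

Let $b\ge1$, and denote the left side of (2) by $J$. If $m_{s+1}=0$, then $w_s=m_s$ almost surely, so $J\le c\,m_s$ and (2) holds. Otherwise, define the probability distributions

$$\mu^+=\frac{(w_s-m_s)_+}{m_{s+1}}\,\mu,\qquad \mu^-=\frac{(m_s-w_s)_+}{m_{s+1}}\,\mu .$$

Write $F[i^+]$ for the expectation of $F$ when $q_i\sim\mu^+$ and the other coordinates follow $\mu$, all independently. Define $F[i^-]$ and $F[i^+,j^-]$ similarly. For every $F$,

$$\mathbb E\big[(w_s(q_i)-m_s)F\big]=m_{s+1}\big(F[i^+]-F[i^-]\big).$$

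Adding $\alpha_i(c-\ell-\sum_jf_j)$ to each $f_i$ keeps the rule weighted and does not decrease $J$. We may therefore assume $\sum_if_i+\ell=c$. Write $f_i=\alpha_i(\phi-h_i)$, where $h_i$ does not depend on $q_i$. Summing over $i$ gives $\phi=c-\ell+\sum_j\alpha_jh_j$. Hence

$$
\begin{aligned}
J&=c\,m_s+m_{s+1}\sum_i\alpha_i\big(\phi[i^+]-\phi[i^-]\big)\\
&=c\,m_s+m_{s+1}\sum_j\alpha_j\big(\ell[j^-]-\ell[j^+]\big)+m_{s+1}\sum_{i\ne j}\alpha_i\alpha_j\big(h_j[i^+]-h_j[i^-]\big),
\end{aligned}\tag{3}
$$

where the last sum is over ordered pairs.

In that sum, exchange $i$ and $j$ in the negative terms. Since $h_j$ ignores $q_j$ and $h_i$ ignores $q_i$, both terms can then be evaluated under a single distribution:

$$
\begin{aligned}
\sum_{i\ne j}\alpha_i\alpha_j\big(h_j[i^+]-h_i[j^-]\big)
&=\sum_{i\ne j}\alpha_i\alpha_j\,(h_j-h_i)[i^+,j^-]\\
&=\sum_{i\ne j}(\alpha_jf_i-\alpha_if_j)[i^+,j^-]\ \le\ \sum_j\alpha_j\sum_{i\ne j}f_i[i^+,j^-].
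\end{aligned}\tag{4}
$$

For $j\in B$ and $z\in Q$, fix $q_j=z$ and define on $B\setminus\{j\}$

$$f_i^{j,z}=f_i(z,\cdot),\qquad \ell^{j,z}=\min\Big\{\ell(z,\cdot),\ \kappa+\sum_{i\ne j}g_i(z,\cdot)\Big\}.$$

The rule $f^{j,z}$ is weighted, after renormalizing the weights. The function $\ell^{j,z}$ is $\kappa$-covered by the functions $g_i(z,\cdot)$, and $\sum_{i\ne j}f_i^{j,z}+\ell^{j,z}\le c$. For every $z'\in Q$,

$$\ell(z,\cdot)\le\ell^{j,z}+g_j\le\ell^{j,z}+\ell(z',\cdot).$$

Therefore $\ell[j^-]-\ell[j^+]\le\mathbb E_{z\sim\mu^-}\mathbb E\,\ell^{j,z}$.

Substituting this and (4) into (3), and using $m_{s+1}\mu^+=w_{s+1}\mu$, we get

$$J\le c\,m_s+\sum_j\alpha_j\,\mathbb E_{z\sim\mu^-}\,\mathbb E\Big[\sum_{i\ne j}w_{s+1}(q_i)f_i^{j,z}+m_{s+1}\ell^{j,z}\Big].$$

By the induction hypothesis for $b-1$ and $s+1$, each inner expectation is at most $c\,(V_{s+b}-V_{s+1})+\kappa\,m_{s+b}$. Since $m_s=V_{s+1}-V_s$, this proves (2). ∎

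We now pass from one block to all layers.

**Lemma 5.** *Let $f$ be a layered rule on $S$, with $|S|=p$. Let $L:Q^S\to[0,\kappa]$ satisfy $\sum_if_i+L\le c$ everywhere. Then*

$$\mathbb E\Big[\sum_{i\in S}q_if_i+m_0L\Big]\le c\,V_p+\kappa\,m_p.\tag{5}$$

*Proof.* We use induction on $p$, the case $p=0$ being immediate. Let $B$ be the leading block, $C=S\setminus B$ and $s=|C|$. For $i\in B$, put

$$g_i(q_{-i})=\min_{z\in Q}f_i(z,q_{-i}),\qquad \bar f_i=f_i-g_i=\alpha_i\Big(\phi(q_B)-\min_{z\in Q}\phi(z,q_{B\setminus\{i\}})\Big).$$

Then $\bar f$ is a weighted rule on $B$ that does not depend on $q_C$. Define

$$v(q_B)=\sum_{i\in B}\bar f_i,\qquad L'=L+\sum_{i\in B}g_i,\qquad \ell(q_B)=\max_{q_C}L'(q_B,q_C).$$

Since $\mathbb E[q_ig_i]=m_0\,\mathbb Eg_i$, the left side of (5) equals

$$\mathbb E\sum_{i\in B}q_i\bar f_i+\mathbb E\Big[\sum_{i\in C}q_if_i+m_0L'\Big].$$

For fixed $q_B$, the rule on $C$ is layered, $\sum_{i\in C}f_i+L'\le c-v(q_B)$, and $L'\le\ell(q_B)$. By induction, the conditional expectation of the last bracket is at most $(c-v)V_s+\ell\,m_s$. The left side of (5) is thus at most

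$$c\,V_s+\mathbb E\Big[\sum_{i\in B}(q_i-V_s)\bar f_i+m_s\ell\Big]\le c\,V_s+\mathbb E\Big[\sum_{i\in B}w_s(q_i)\bar f_i+m_s\ell\Big].$$

We have $v+\ell\le c$, and $\ell$ is $\kappa$-covered by the functions $\max_{q_C}g_i$. Lemma 4 bounds the last expectation by $c\,(V_p-V_s)+\kappa\,m_p$. ∎

*Proof of Theorem 3.* A stable $r$ is layered on $Q^n$ by Theorem 2. Lemma 5 with $f=r$, $L=0$, $\kappa=0$ and $c=1$ gives $\mathbb E\mathcal V_r\le V_n$. Lemma 3 removes the assumption of finite support, and Observation 1 gives equality for the optimal cascade. ∎

**Corollary 2.** *For every $n$ and $\mu$, some stable ranking function obtains a fraction $\Gamma$ of the expected users' welfare of the PRP. For every $\Gamma'>\Gamma$, there are $n$ and a distribution $\mu$ with a density for which no stable ranking function obtains the fraction $\Gamma'$.*

*Proof.* Combine Theorems 1 and 3. A distribution with $V_n<\Gamma'\,\mathbb E\max_iq_i$ keeps this property after truncation at a high level, addition of small independent uniform noise, and rescaling into $(0,1)$. ∎

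By Example 1, a linear ranking function yields at most $2\,\mathbb Eq_1$. When relevant documents are rare, $\mathbb E\max_iq_i$ approaches $n\,\mathbb Eq_1$, so its worst-case fraction is at most $2/n$.

**Example 2.** In the running example, $V_{s+1}=(1+V_s^2)/2$. The expected users' welfare is as follows.

| $n$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Linear | 0.583 | 0.583 | 0.583 | 0.583 |
| Best stable | 0.625 | 0.695 | 0.775 | 0.861 |
| PRP | 0.667 | 0.750 | 0.833 | 0.909 |

**Remark 1.** A cascade treats publishers equally ex ante if its order is drawn at random once and then kept.

If obliviousness is required, one can split exposure equally among the $K$ publishers with $q_i\ge\theta$, or among everyone if $K=0$. This variant of the threshold lottery of [3] has the exact potential $\sum_{l\le K}\frac1l-\frac1n\mathbb 1_{K\ge1}$, so it is stable.

For $n=2$ and $\theta=\mathbb Eq_1$, its welfare is $\mathbb Eq_1+\mathbb E(q_1-\theta)_+=V_2$. In the two-publisher case emphasized in [13], the optimum is thus oblivious.

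For general $n$ and atomless $\mu$, choose $\theta$ with $\Pr(q_1\ge\theta)=1/n$. The welfare is then at least $(1-1/e)\,\mathbb E[q_1\mid q_1\ge\theta]$. Moreover, $\mathbb E\max_iq_i\le\theta+n\,\mathbb E(q_1-\theta)_+=\mathbb E[q_1\mid q_1\ge\theta]$. So this function obtains at least a fraction $1-1/e$ of the PRP's welfare.

### 6.2 Monotone Ranking Functions

An **adaptive listing** is a random order of the publishers in which the identity of each next publisher depends only on random bits and on the relevance of those already listed.

**Theorem 4.** *Let $r$ be monotone and stable, and let $Q\subset(0,1)$ be finite. On $Q^n$, the function $r$ is the outcome distribution of a procedure of the following form.*

1. *Draw a reserve publisher $j$, independently of $q$.*
2. *Go through an adaptive listing. At each publisher other than $j$, decide whether to stop and rank her first, using only random bits and the relevances seen so far.*
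3. *If the procedure never stops, rank $j$ first. The probability of this event does not depend on $q_j$.*

*Consequently, for any independent $q_i\sim\mu_i$, the maximum of $\mathbb E\mathcal V_r$ over monotone stable ranking functions is $W(N)$.*

*Proof.* Let $o=\min Q$. Let $q^T$ denote $q$ with all coordinates outside $T$ replaced by $o$. We use the following lemma, proved in the Appendix.

**Lemma 6.** *Let $f$ be a layered rule with $f_i=0$ whenever $q_i=o$, and let $v=\sum_if_i$. There is an adaptive listing such that, with $P_i$ denoting the set of predecessors of $i$,*

$$f_i(q)=\mathbb E\big[v(q^{P_i\cup\{i\}})-v(q^{P_i})\big]\qquad\text{for all }i\text{ and }q.$$

Put $g_j(q_{-j})=r_j(o,q_{-j})$, $\rho_j=r_j(o,\dots,o)$ and $v_j=\rho_j-g_j$. By monotonicity, $v_j$ is non-decreasing and takes values in $[0,\rho_j]$. It vanishes at $(o,\dots,o)$ and does not depend on $q_j$.

The rule $f_i=r_i-g_i$ is non-negative by monotonicity and layered by Theorem 2, and it vanishes when $q_i=o$. Since $\sum_j\rho_j=1$, we have $\sum_if_i=\sum_jv_j$. Take the listing that Lemma 6 provides for $f$.

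Draw $j$ with probability $\rho_j$, and draw $U$ uniformly from $(0,1)$, independently of the listing. Stop as soon as the set $P$ of listed publishers satisfies $v_j(q^P)\ge\rho_jU$. Given $j$ and the order, the procedure stops at $i$ with probability

$$\big(v_j(q^{P_i\cup\{i\}})-v_j(q^{P_i})\big)/\rho_j,$$

which is zero for $i=j$. It never stops with probability $g_j(q_{-j})/\rho_j$. If $\rho_j=0$, then $v_j=g_j=0$. Averaging over $j$ and the order, publisher $i$ is ranked first with probability $f_i+g_i=r_i$, as required.

Now let the $q_i$ be independent and finitely supported. Modify the procedure so that the listing uses an independent copy of $q_j$, and the true $q_j$ is inspected only in step 3. The expected relevance collected in step 2 is unchanged. Given $j$, the expected relevance collected in step 3 is $\mathbb Eq_j\cdot\mathbb Eg_j/\rho_j$ both before and after the modification.

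The modified procedure is a strategy for the stopping problem, so $\mathbb E\mathcal V_r\le W(N)$. Lemma 3 and Observation 1 complete the proof. ∎

Results on stopping with a free choice of order therefore transfer to monotone stable ranking. For any independent distributions, a cascade obtains at least $0.725$ of the PRP's welfare [16]; see also the recent preprint [20]. Finding the best order is NP-hard [1].

### 6.3 Long-Term Users' Welfare

We now let the publishers respond to the ranking. Fix $k$ and $x^*$, and let $d(x,y)=\frac1k\|x-y\|_2^2$. The initial documents are independent, and the initial relevance $t_i=1-d(x_0^i,x^*)$ has a distribution $\mu_i$ with a density. Let $p_i$ be the density of $D_i=\sqrt{1-t_i}$, extended by zero to $\mathbb R$, and put

$$\delta=\sqrt{2/\lambda},\qquad \eta(\lambda)=2\sum_{i\in N}\int_{\mathbb R}|p_i(u+\delta)-p_i(u)|\,du .$$

Translation is continuous in $L^1$, so $\eta(\lambda)\to0$ as $\lambda\to\infty$. Below, an *equilibrium* is a measurable selection of an $\varepsilon$-PNE for each instance, with $0\le\varepsilon\le1$.

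**Theorem 5.**

1. *For every $\lambda$, the optimal cascade has a PNE in every instance. This PNE is almost surely unique, and its expected users' welfare is exactly $W(N)$.*
2. *For every $\lambda$, every equilibrium of every monotone stable ranking function has expected users' welfare at most $W(N)+\eta(\lambda)$.*
3. *Let the $\mu_i$ be identical, and let $r$ be stable and continuous almost everywhere. For any choice of equilibria, the expected users' welfare has limit superior at most $V_n$ as $\lambda\to\infty$.*

*Proof.* (1) A publisher with a successful predecessor gets no exposure and keeps her initial document. Consider a publisher with threshold $\theta$ and initial relevance $t$ whose predecessors all fail. If $t\ge\theta$, she keeps her document and wins. Otherwise, her cheapest winning document lies on the segment to $x^*$, has relevance exactly $\theta$, and costs $\lambda(\sqrt{1-t}-\sqrt{1-\theta})^2$. She publishes it if this cost is below $1$, and keeps her initial document if the cost is above $1$. A tie has probability zero.

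Taking best responses in order therefore gives a PNE, which is almost surely unique. Whether a publisher is reached depends only on her predecessors' initial documents. By backward induction, passing over her yields expected welfare $\theta$, the same as her move to the threshold. Reaching her thus yields $\mathbb E\max\{t,\theta\}$, which is the recursion (1).

(2) Keeping the initial document guarantees utility at least $0$, so in equilibrium each publisher's cost is at most $2$. By the triangle inequality for $\sqrt d$, the equilibrium relevance vector $q$ satisfies

$$\big|\sqrt{1-q_i}-D_i\big|\le\delta.\tag{6}$$

For $\theta\in(0,1)$, let $F_\theta(q)=\sum_ir_i(q)\mathbb 1_{q_i>\theta}\in[0,1]$, so that $\mathcal V_r=\int_0^1F_\theta\,d\theta$. Put $a=\sqrt{1-\theta}$ and $T=\{i:D_i<a+\delta\}$, and define

$$\tilde D_i=\begin{cases}\max\{D_i-\delta,0\},& i\in T,\\ \min\{D_i+\delta,1\},& i\notin T,\end{cases}\qquad \tilde q_i=1-\tilde D_i^2.$$

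By (6), every $i$ with $q_i>\theta$ lies in $T$. Passing from $q$ to $\tilde q$ weakly raises the relevances in $T$ and weakly lowers the others. By monotonicity, the total exposure of $T$ does not decrease. Since $T=\{i:\tilde q_i>\theta\}$, we get $F_\theta(q)\le F_\theta(\tilde q)$.

The $\tilde D_i$ are independent. The distribution of $\tilde D_i$ has density $p_i(u+\delta)$ on $(0,a)$, density $p_i(u-\delta)$ on $(a+2\delta,1)$, and no other mass inside $(0,1)$. Its atoms at $0$ and $1$ have mass at most $\Pr(D_i\le\delta)$ and $\Pr(D_i\ge1-\delta)$, respectively. Its total variation distance from the distribution of $D_i$ is therefore at most $2\int_{\mathbb R}|p_i(u+\delta)-p_i(u)|\,du$.

Hence $\mathbb EF_\theta(q)\le\mathbb EF_\theta(t)+\eta(\lambda)$. Integrating over $\theta$ and applying Theorem 4 to $t$ proves the claim.

(3) By (6), $q\to t$ as $\lambda\to\infty$. Almost surely, $\mathcal V_r$ is continuous at $t$. Bounded convergence and Theorem 3 give the claim. ∎

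The optimal cascade does not depend on $\lambda$. Within either class covered by Theorem 5, it therefore gives exactly the best equilibrium welfare that can be guaranteed for all $\lambda$.

Under the PRP, a document less relevant than the initial one is strictly dominated. Every profile of undominated documents thus gives users at least $\max_it_i$, even if play never settles. So the loss in Corollary 2 persists in the long term when modifications are expensive.

This complements the simulations of [13], which use $\lambda\le1$ and find that instability harms users. For $\lambda<1$, a cascade with $\theta_1=1$ induces its first publisher to publish $x^*$, and so attains the maximal welfare $1$.

## 7 Discussion

We showed that the best stable ranking function is an optimal stopping rule. This identifies the function, its welfare, and its worst-case loss relative to the PRP.

**Solution concept and stability guarantee.** Our upper bounds use the strong criterion of [13]: convergence of every better response dynamics, for every cost factor. Lemma 1 needs only the plane with squared Euclidean distance, but it uses a large $\lambda$ and improving moves that need not be best responses. The bounds are therefore consistent with the convergence of softmax ranking in simulations. They also show that a designer who wants more than $V_n$ on an identically distributed corpus must weaken the stability requirement.

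**Limitations and future work.** Several questions remain open. For $n\ge3$, the optimal cascade is not oblivious, and we only locate the worst-case fraction for oblivious functions between $1-1/e$ and $\Gamma$. We do not know whether the bound $W(N)$ holds when the distributions differ and the ranking function is not monotone. Theorem 5 does not determine the optimum for a known, intermediate $\lambda$. Finally, we assumed a single information need, known and independent relevance distributions, and ranking by relevance alone.

## Appendix A: Omitted Proofs of the Auxiliary Lemmas

*Proof of Lemma 1.* Suppose a closed walk in $(0,1)^n$ gives a positive gain to every publisher who moves. We realize it as a cycle of better responses. The idea is that, in the plane, a publisher can vary her cost and her relevance separately.

Take $k=2$, $d(x,y)=\frac12\|x-y\|_2^2$, $x^*=(0,0)$, and $x_0^i=(1,0)$ for all $i$. For a relevance $1-\sigma\in(0,1)$ and a real number $c$, define the point

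$$\xi(\sigma,c)=\big(a,\sqrt{2\sigma-a^2}\big),\qquad a=\sigma-c/\lambda .$$

A direct computation gives $d(\xi,x^*)=\sigma$ and $\lambda\,d(\xi,x_0^i)=\lambda/2+c$. As $\lambda\to\infty$, this point tends to $(\sigma,\sqrt{2\sigma-\sigma^2})\in(0,1)^2$. Any finite collection of such points therefore consists of valid documents when $\lambda$ is large.

Suppose publisher $i$ makes $p\ge1$ steps, which change her exposure by $e_1,\dots,e_p$, with sum $G>0$. Put $c_0=0$ and $c_l=c_{l-1}+e_l-G/p$, so that $c_p=0$. After $l$ of her steps, let her publish $\xi(\sigma,c_l)$, where $1-\sigma$ is her current relevance in the walk. Publishers who do not move use $c=0$.

Each step of $i$ raises her utility by exactly $G/p$, and at the end all documents return to their starting points. For sufficiently small $\varepsilon>0$, repeating the walk gives an $\varepsilon$-better response dynamics that never converges. ∎

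*Proof of Lemma 2.* Any closed walk can be made to start at a fixed base profile, by prefixing a path and appending its reverse. This does not change the vector of gains. Concatenating walks adds these vectors, and reversing a walk negates its vector. They therefore form an additive subgroup of $\mathbb R^S$. Let $E$ be its linear span.

Suppose $E$ contains a strictly positive vector. Approximating its coefficients by rationals and clearing denominators gives a strictly positive vector in the subgroup, contradicting acyclicity. So $E$ misses the open positive orthant. By the separating hyperplane theorem, some non-zero $\gamma\ge0$ is orthogonal to $E$.

Along a path from the base profile to $q$, add $\gamma_i$ times the change in $f_i$ for each step made by $i$, and call the total $\psi(q)$. Orthogonality makes this independent of the path. Thus $\psi-\gamma_if_i$ does not depend on $q_i$. In particular, $\psi$ depends only on $q_B$, where $B=\{i:\gamma_i>0\}$. With $Z=\sum_{i\in B}1/\gamma_i$, take $\alpha_i=1/(Z\gamma_i)$ and $\phi=Z\psi$. ∎

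*Proof of Lemma 3.* Replace each $\mu_i$ by the empirical distribution of $M$ independent samples from it. In the identical case, use one common sample. Otherwise, use independent samples for different publishers.

The assumed inequality holds for the empirical distributions, and we average it over the samples. The left side differs from $\mathbb E\mathcal V_r$ by at most $n^2/M$, which bounds the probability that two publishers draw the same sample index. The right side tends to $W(N)$ by induction in (1), using the strong law of large numbers, the fact that $\max\{q,\cdot\}$ is $1$-Lipschitz, and bounded convergence. ∎

*Proof of Lemma 6.* We use induction on the number of publishers, and list the leading block $B$ first. Its order is drawn from the back, independently of $q$, as for the weighted Shapley value [8, 11]. Among a remaining set $T\subseteq B$, publisher $j$ is placed last with probability $\alpha_j/\alpha(T)$, where $\alpha(T)=\sum_{l\in T}\alpha_l$.

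Fix $q$. For $T\subseteq B$, write $\phi_T=\phi(q^T)$ and $v_T=v(q^T)$. Since $f_i$ vanishes when $q_i=o$, we have $f_i(q)=\alpha_i(\phi_B-\phi_{B-i})$ for $i\in B$, and

$$v_T=\sum_{j\in T}\alpha_j(\phi_T-\phi_{T-j}).$$

We claim that the expected marginal contribution of $i\in T$ to $v$, in the random order of $T$, is $\alpha_i(\phi_T-\phi_{T-i})$. Condition on the last publisher and use induction on $|T|$. The expected contribution equals

$$\frac{\alpha_i}{\alpha(T)}\Big(v_T-v_{T-i}+\sum_{j\in T-i}\alpha_j(\phi_{T-j}-\phi_{T-i-j})\Big).$$

By the formula for $v_T$, the bracket is $\alpha(T)(\phi_T-\phi_{T-i})$, which proves the claim. Taking $T=B$ gives the lemma for the members of $B$.

Once $B$ has been listed, $q_B$ is known. The rule on the remaining publishers is layered and vanishes at $o$ in the same way. Its total differs from $v(q_B,\cdot)$ by $\sum_{i\in B}f_i$, which depends only on $q_B$ and so does not affect marginal contributions. The induction hypothesis supplies the rest of the listing. ∎
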